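# Polynomial-size graph reductions for hypergraph cuts with edge-dependent vertex weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperedge with edge-dependent vertex weights (EDVWs) can be replaced by a graph whenever its splitting penalty is a concave function $g$ of the weight on one side of the split. The known exact reduction can be exponentially large, and the known $(1+\epsilon)$-approximate reductions grow polynomially in $1/\epsilon$. We show that both growth rates can be avoided by letting the auxiliary vertices compute $g$. For integer EDVWs written in binary, an integer-valued concave $g$ that can be evaluated in logarithmic space has an exact reduction of polynomial size under either of two conditions: the EDVWs lie within a polynomial factor of each other, or the curvature of $g$ has polynomially many monotone pieces. As a consequence, power and entropy penalties have $(1+\epsilon)$-approximate reductions of size polynomial in the input length and $\log(1/\epsilon)$. We also give an explicit, easily evaluated concave function that violates both conditions and requires exponentially many auxiliary vertices in every reduction.

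## 1 Introduction

Minimum $s$-$t$ cuts in *graphs* are supported by a large body of algorithms and structural results. A standard way to bring these tools to *hypergraphs* is to replace each hyperedge by a small directed graph with auxiliary vertices, called a gadget, that charges the same penalty for every split (Lawler 1973; Veldt et al. 2022). The resulting graph preserves all cut values, and its usefulness depends on the size of the gadgets.

If the penalty is a concave function of the number of vertices on one side, linearly many auxiliary vertices suffice (Kohli et al. 2009; Veldt et al. 2022). Vertices often contribute unequally to a hyperedge, which can be modeled by edge-dependent vertex weights (EDVWs) (Chitra and Raphael 2019). Zhu and Segarra (2022) introduced the corresponding EDVWs-based splitting functions, in which the penalty is a function $g$ of the total weight on one side. For concave $g$, sums of these penalties are also the decomposable functions of Stobbe and Krause (2010).

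Zhu and Segarra give two reductions for concave $g$. The exact one uses an auxiliary vertex for each subset sum of the weights, hence up to $2^n-2$ for a hyperedge of size $n$. The approximate one follows Benson et al. (2020) and replaces $g$ by a piecewise linear function. It uses $O(\epsilon^{-1}\log R)$ auxiliary vertices, where $R$ is the ratio of the total weight to the smallest weight. In both reductions, each breakpoint needs its own auxiliary vertex. This approach cannot give a subpolynomial dependence on $1/\epsilon$, since the square root already needs $\Omega(\epsilon^{-1/2})$ linear pieces (Veldt et al. 2021). It is therefore natural to ask whether these sizes are inherent to EDVWs.

**Contributions** We show that, for the penalties in common use, they are not. Suppose that the total weight and the values of $g$ are $L$-bit integers, and that each bit of $g$ is computed by a branching program of size $B$. Evaluation in logarithmic space gives polynomial $B$. Let $V$ be the total variation of $\ln(1+\rho)$, where $\rho$ is the negated second difference of $g$. We construct an exact gadget with

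$$\min\{R,\,1+V\}\cdot(nLB)^{O(1)} \tag{1}$$

auxiliary vertices (Theorems 3.3 and 3.6). If $\rho$ has $r$ monotone pieces, then $V=O(rL)$.

For real-valued penalties such as powers and the entropy, we deduce $(1+\epsilon)$-approximate gadgets of size $(n\log(R/\epsilon))^{O(1)}$ (Corollary 4.1). At the price of a factor polynomial in $n$, this improves the dependence on the accuracy exponentially.

We also prove that the first factor in (1) is optimal up to an exponent $1-o(1)$ (Theorem 3.7). The lower bound is explicit, holds for gadgets of arbitrary structure, and extends to approximate gadgets.

**Paper outline** Section 2 collects definitions and related work. Section 3 contains the main results. Section 3.1 fixes the setting, Section 3.2 shows how a gadget can run a program, and Section 3.3 treats weights of comparable size. Sections 3.4 and 3.5 treat arbitrary weights, and Section 3.6 proves the lower bound. Section 4 applies the results to concrete penalties, and Section 5 concludes.

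## 2 Preliminaries and related work

### 2.1 Hypergraph cuts with EDVWs

A splitting function on a hyperedge $e$ is a map $w_e:2^e\to\mathbb R_{\ge0}$ with $w_e(\emptyset)=w_e(e)=0$. The hypergraph cut of a vertex set $\mathcal S$ has weight $\sum_e w_e(\mathcal S\cap e)$. Since hyperedges are reduced separately, we fix $e=\{1,\dots,n\}$ with $n\ge2$ and identify its subsets with vectors $x\in\{0,1\}^n$. Given EDVWs $\gamma_1,\dots,\gamma_n>0$, we write

$$X=\gamma\cdot x,\qquad \Gamma=\textstyle\sum_i\gamma_i,\qquad \gamma_{\min}=\min_i\gamma_i,\qquad R=\Gamma/\gamma_{\min}.$$

An EDVWs-based splitting function has the form $w_e(x)=g(X)$, where $g\ge0$ and $g(0)=g(\Gamma)=0$. We write $z^+=\max\{z,0\}$ and use $[\,\cdot\,]$ for the indicator of a condition.

### 2.2 Graph reducibility

**Definition 1** (Gadget; Veldt et al. 2022). A gadget is a directed graph with non-negative edge weights $W_{uv}$ whose vertices are those of $e$ and some auxiliary ones. Its splitting function $\hat w_e(\mathcal S)$ is the minimum of $\sum_{u\in\mathcal T,v\notin\mathcal T}W_{uv}$ over vertex sets $\mathcal T$ with $\mathcal T\cap e=\mathcal S$. The gadget is *exact* if $\hat w_e=w_e$, and *$(1+\epsilon)$-approximate* if $w_e\le\hat w_e\le(1+\epsilon)w_e$.

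We count auxiliary vertices, since a gadget with $m$ of them has at most $(n+m)^2$ edges.

A *submodular quadratic* is a polynomial of degree at most two in $0/1$ variables in which every product of two distinct variables has a non-positive coefficient. Such a polynomial satisfies $Q(p\vee p')+Q(p\wedge p')\le Q(p)+Q(p')$. It remains a submodular quadratic when a variable is replaced by a constant or by another variable.

**Definition 2** (Cost). The cost $c(F)$ of $F:\{0,1\}^n\to\mathbb R$ is the least $m$ such that $F(x)=\min_{y\in\{0,1\}^m}Q(x,y)$ for a submodular quadratic $Q$.

The correspondence between such polynomials and cuts goes back to Hammer (1965). We need the following form of it.

**Lemma 2.1.** *For a splitting function $w_e$, the least number of auxiliary vertices in an exact gadget is $c(w_e)$.*

*Proof.* A cut function is a submodular quadratic, which gives one inequality. Conversely, let $w_e=\min_yQ$, so that $Q\ge0$. Choose $y^0,y^1$ with $Q(\mathbf 0,y^0)=Q(\mathbf 1,y^1)=0$. By submodularity we may replace them by their meet and join, so that $y^0\le y^1$. Submodularity also gives $Q(x,(y\vee y^0)\wedge y^1)\le Q(x,y)$. We may therefore fix every coordinate on which $y^0$ and $y^1$ agree.

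Now $Q$ vanishes at the all-zero and all-one points. With $p=(x,y)$, write

$$Q(p)=\textstyle\sum_{u,v}W_{uv}p_u(1-p_v)-\sum_ub_up_u,\qquad W\ge0,\quad \sum_ub_u=0.$$

Since $Q\ge0$, the max-flow min-cut theorem provides a flow $0\le\varphi\le W$ with net outflow $b_u$ at each $u$. Then $Q$ is the cut function of the non-negative weights $W_{uv}-\varphi_{uv}+\varphi_{vu}$. ∎

We call a non-negative multiple of $-(a\cdot x-t)^+$, with $a\ge0$, a *kink*. Up to a linear term, the asymmetric gadget of Zhu and Segarra (2022) is a kink.

**Lemma 2.2** (Properties of the cost).

1. *The cost is subadditive. It does not increase under non-negative scaling or under the addition of an affine function.*
2. *A kink has cost at most $1$.*
3. *If $F$ is non-increasing, or non-decreasing, then $c(\min\{F,0\})\le c(F)+n+1$.*

*Proof.* The first property is immediate. The second follows from $-(a\cdot x-t)^+=\min_{y\in\{0,1\}}y(t-a\cdot x)$. For non-increasing $F$,

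$$\min\{F(x),0\}=\min\{F(z)-(1-y)F(\mathbf 0):\ z_i\le x_i,\ z_i\le y\text{ for all }i\}.$$

The constraints are enforced by large multiples of $z_i(1-x_i)$ and $z_i(1-y)$. Complementing all variables gives the non-decreasing case. ∎

Some submodular functions have infinite cost (Živný et al. 2009). For those of finite cost, Ramalingam et al. (2017) bound the cost by a Dedekind number, using the fact that auxiliary variables can be taken to be monotone functions of $x$. If positive quadratic coefficients are allowed, the worst-case number of auxiliary variables is $\Theta(2^{n/2})$ (Anthony et al. 2017), and many structured functions need far fewer (Boros et al. 2020). Those representations are in general not graph cuts.

### 2.3 Branching programs

A branching program is a directed acyclic graph with a start node, an accepting sink and a rejecting sink. Every non-sink node reads one input bit and has an outgoing edge for each value of that bit. Its size is its number of nodes. Substituting programs for the input bits of another program at most multiplies the sizes.

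We use the following known fact. Each output bit of comparison, iterated addition, iterated multiplication and division of binary integers has a branching program of size polynomial in the input length. Indeed, these operations have uniform circuits of logarithmic depth (Beame et al. 1986; Hesse et al. 2002), and a circuit of fan-in two and depth $d$ gives a program of size $2^{O(d)}$.

**Definition 3** (Simple function). A function on $\{0,1\}^n$ is *$\sigma$-simple* if it is a positive multiple of an integer-valued function $h$ such that $|h|<2^\sigma$ and every binary digit of $h^+$ and $(-h)^+$ has a branching program of size at most $\sigma$.

It is classical that flows and matchings can simulate computation (Goldschlager et al. 1982; Chandra et al. 1984). In those simulations the network depends on the input. A gadget is a fixed network whose auxiliary vertices respond monotonically to $x$, and every intermediate step contributes to its cut value. To obtain negations we adapt the pseudo-complements of Berkowitz (1982), which express $1-x_i$ monotonically on a slice of the cube. Most of our work goes into paying for the simulation exactly out of the curvature of $g$.

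## 3 Polynomial-size reductions with EDVWs

### 3.1 The setting

Throughout Section 3, the EDVWs are positive integers and $g:\{0,\dots,\Gamma\}\to\mathbb Z_{\ge0}$ is concave with $g(0)=g(\Gamma)=0$. We assume that $\Gamma$ and the values of $g$ are less than $2^L$. We also assume that each binary digit of $g(z)$ is computed from the digits of $z$ by a branching program of size at most $B$.

**Definition 4** (Curvature and its variation). For $0<t<\Gamma$, let $\rho(t)=2g(t)-g(t-1)-g(t+1)\ge0$, and put

$$V=\sum_{t=1}^{\Gamma-2}\bigl|\ln(1+\rho(t+1))-\ln(1+\rho(t))\bigr|.$$

Intervals in this section consist of integers. For an interval $J\subseteq[1,\Gamma-1]$, let

$$g_J(z)=-\textstyle\sum_{t\in J}\rho(t)(z-t)^+.$$

If the intervals $J$ partition $[1,\Gamma-1]$, then $g(z)=g(1)z+\sum_Jg_J(z)$. It thus suffices to represent each $g_J(X)$. Notice that $g_J$ is zero to the left of $J$, equals $g$ plus an affine function on $J$, and is affine to the right of $J$.

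Up to a positive factor, every function that we program below is obtained from $x$ by a bounded number of weighted sums, evaluations of $g$, additions, multiplications and case distinctions on comparisons. All constants involved are integers of $O(L)$ bits. By Section 2.3, there is one integer $\sigma=(nLB)^{O(1)}$ for which all these functions are $\sigma$-simple. This bound does not depend on the values of the constants, so later choices may depend on $\sigma$. We fix $\sigma$ and set

$$\eta=1/(160n\sigma).$$

A function is called *cheap* if its cost is $(nLB)^{O(1)}$.

### 3.2 Running a program inside a gadget

We first assume that both the variables and their negations are available.

**Lemma 3.1.** *Let $h$ be $\sigma$-simple with $|h|\le\mu$. There is a function $H(p,q)$ on $\{0,1\}^{2n}$ such that $H(x,\mathbf 1-x)=h(x)$, $|H|\le10\sigma\mu$ and $c(H)\le10\sigma^2$.*

*Proof.* Consider one branching program of size at most $\sigma$. Introduce a variable $y_u$ for each node, and fix the variable of the accepting sink to $0$. For an edge $(u,v)$ that is followed when $x_i=1$, let $(r,\bar r)=(p_i,q_i)$. If it is followed when $x_i=0$, let $(r,\bar r)=(q_i,p_i)$. Give the edge two new variables $y',y''$ and the submodular quadratic

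$$y_u(1-y')+y''(1-y')+y''(1-y_v)+(1-\bar r)y'-ry''. \tag{2}$$

Sum (2) over the edges, add $1-y_{\rm start}$, and minimize over the at most $5\sigma$ new variables. The all-zero assignment has value $1$, and each term (2) is at least $-1$. Hence the minimum lies in $[-2\sigma,1]$ for all $p,q$.

Now let $(p,q)=(x,\mathbf 1-x)$. If $r=0$, the minimum of (2) over $y',y''$ is $0$. If $r=1$, then (2) equals $y_u(1-y')+y'(1-y'')+y''(1-y_v)$, whose minimum is $y_u(1-y_v)$. If the program accepts, its computation path forces a total of at least $1$. If it rejects, the indicator of that path gives a total of $0$. The minimum is therefore the output of the program.

Finally, expand the positive and negative parts of $h$ in binary and discard the digits whose place value exceeds $\mu$, which vanish identically. Complement the digits of the negative part. This writes $h$ as a constant of absolute value at most $2\mu$ plus a combination of at most $2\sigma$ programs. The coefficients are positive and sum to at most $4\mu$. Let $H$ be the same combination of the functions constructed above. ∎

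The next lemma shows that the corner of a kink can be cut off in any computable way.

**Lemma 3.2** (Cutting a corner). *Let $D=a\cdot x-t$, where $t$ is real and all $a_i\ge1$. Suppose that*

$$-\max\{|D|,\eta\}\le F(x)\le-|D|\qquad\text{for all }x,$$

*and that $h=F\cdot[\,|D|\le\eta\,]$ is $\sigma$-simple. Then $c(F)\le10\sigma^2+4n+2$. The same holds for functions of fewer than $n$ variables.*

*Proof.* We only use the inequality $\eta\le1/(160n\sigma)$, so the last sentence needs no separate argument. Since $|h|\le\eta$, Lemma 3.1 gives $H$ with $|H|\le1/(16n)$. Define

$$M(x)=\frac{D}{2}+\frac14+\min_{p,q}\Bigl\{H(p,q)-\frac1{2n}\sum_i\Bigl(p_i\bigl(D+x_i-\tfrac12\bigr)+q_i\bigl(D-x_i+\tfrac12\bigr)\Bigr)\Bigr\}.$$

The coefficient of $q_ix_i$ is $-(a_i-1)/(2n)\le0$, and the other products also have non-positive coefficients. Hence $c(M)\le10\sigma^2+2n$.

Suppose that $|D|\le1/4$. Without $H$, the unique minimizer is $(p,q)=(x,\mathbf 1-x)$, and every other choice is worse by at least $1/(8n)$. Two values of $H$ differ by at most $1/(8n)$, so this choice remains optimal. Substituting it gives $M(x)=h(x)$.

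Suppose that $|D|>1/4$. For either value of $x_i$, the expressions multiplying $p_i$ and $q_i$ are $D+\frac12$ and $D-\frac12$ in some order. Therefore

$$M(x)\ge-\tfrac12\bigl(|D|-\tfrac12\bigr)^+-\tfrac1{16}\ge-|D|.$$

It follows that $M=F\le-|D|$ when $|D|\le\eta$, and $M\ge-|D|=F$ otherwise. Thus $F=\min\{D,M,-D\}$.

For fixed $p,q$, the expression defining $M$ is affine in $x$, and the coefficient of $x_i$ has absolute value at most $a_i/2+1/(2n)\le a_i$. Hence $M-D$ is non-increasing and $M+D$ is non-decreasing. Lemma 2.2 applies first to $M'=D+\min\{M-D,0\}$. Since $M'+D=\min\{M+D,2D\}$ is non-decreasing, it applies again to $F=-D+\min\{M'+D,0\}$. Each application adds $n+1$ variables. ∎

### 3.3 Arbitrary concave functions

If the curvature of a concave function is confined to a short interval, the function is a kink with its corner cut off. This gives the first half of (1).

**Theorem 3.3.** *The splitting function $g(X)$ has an exact gadget with $R\cdot(nLB)^{O(1)}$ auxiliary vertices.*

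*Proof.* Partition $[1,\Gamma-1]$ into at most $R/\eta+1$ intervals of diameter at most $\eta\gamma_{\min}$. Let $J$ be one of them with $\omega=\sum_{t\in J}\rho(t)>0$, and put

$$\bar t=\frac1\omega\sum_{t\in J}t\rho(t),\qquad D=\frac{X-\bar t}{\gamma_{\min}},\qquad F(x)=-\frac1{\omega\gamma_{\min}}\sum_{t\in J}\rho(t)|X-t|.$$

The coefficients of $D$ are at least $1$. If $X\notin J$, all differences $X-t$ have the same sign, so $F=-|D|$. If $X\in J$, the bound on the diameter and the triangle inequality give $-\eta\le F\le-|D|$. Moreover,

$$\omega\gamma_{\min}F=2g_J(X)+\omega X-\omega\bar t,$$

and the condition $|D|\le\eta$ compares $X$ with two integers. Thus $F\cdot[\,|D|\le\eta\,]$ is $\sigma$-simple. By Lemma 3.2, $F$ is cheap, and so is $g_J(X)$. Summing over $J$ and applying Lemma 2.1 completes the proof. ∎

### 3.4 Constant curvature

When $R$ is exponentially large, we have to treat long intervals at once. For an interval $I$, define

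$$\beta_I(z)=-\textstyle\sum_{t\in I}(z-t)^+.$$

This function is zero, then quadratic, then affine. We call $\beta_I(a\cdot x)$ a *block* if $a$ is a non-negative integer vector. For integers $0\le\theta\le v-u$ and any $Y$, we have

$$\beta_{(u,v]}(Y+\theta x_i)=\beta_{(u,v-\theta]}(Y)+\beta_{(v-\theta,v]}\bigl(Y+(v-u)x_i\bigr). \tag{3}$$

Indeed, both sides equal $\beta_{(u,v]}(Y)$ if $x_i=0$, and both equal $\beta_{(u-\theta,v-\theta]}(Y)$ if $x_i=1$. Identity (3) lets us change the EDVWs without any error.

**Lemma 3.4** (Properties of blocks).

1. *A block with a non-empty interval $I$ has cost at most $3(n+1)(\log_2|I|+2)$.*
2. *Let $0\le a'\le a$ be integer vectors, let $d=\sum_i(a_i-a_i')$, and let $I'\subseteq(u,v-d]$ be a non-empty interval. Then $\beta_{(u,v]}(a\cdot x)-\beta_{I'}(a'\cdot x)$ is a sum of at most $n+2$ blocks with intervals contained in $(u,v]$.*

*Proof.* For $z\in\delta\mathbb Z$, the function $(z-t)^+$ is a fixed convex combination of $(z-t')^+$ and $(z-t'')^+$, where $t',t''$ are the multiples of $\delta$ surrounding $t$. Hence a block is a sum of at most three kinks if its weights are multiples of $\delta$ and its interval has at most $\delta$ points.

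We proceed in rounds $\delta=1,2,4,\dots$. At the start of a round, one block remains and its weights are multiples of $\delta$. Split off fewer than $\delta$ points so that the length of its interval is a multiple of $\delta$. Then, for each $i$ whose weight is an odd multiple of $\delta$, apply (3) with $\theta=\delta$ and split off the last term. We stop if the interval becomes empty.

Each of the at most $n+1$ pieces split off in a round is a sum of at most three kinks, and the remaining weights are multiples of $2\delta$. Nothing remains after a round with $\delta>|I|$. This proves the first property.

For the second property, apply (3) with $\theta=a_i-a_i'$ for $i=1,\dots,n$. This leaves $\beta_{(u,v-d]}(a'\cdot x)$, from which we split off the two intervals on either side of $I'$. ∎

### 3.5 Arbitrary weights

We now show that a block can absorb a small computable change of its curvature. For an interval $J$ with $\ell$ points, let $J^-$ and $J^+$ be its translates by $-\ell$ and $\ell$. Let $3J$ and $5J$ be the concentric intervals with $3\ell$ and $5\ell$ points.

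**Lemma 3.5** (Perturbing a block). *There is a number $P\ge1$ with $P=O(n^6/\eta)$ for which the following holds. Let $J$ have $\ell\ge8n$ points, with $5J\subseteq[1,\Gamma-1]$. Let*

$$\psi=g_J-\alpha_0\beta_J-\alpha_-\beta_{J^-}-\alpha_+\beta_{J^+},$$

*where $4\ell^2\alpha_0$ and $4\ell^2\alpha_\pm$ are integers of $O(L)$ bits. Suppose that $\psi$ vanishes outside $3J$ and that its second differences have absolute value at most $\mu$. Then $\psi(X)+P\mu\,\beta_{5J}(X)$ is cheap.*

*Proof.* We expand $\psi(X)$ into terms supported on few level sets of integer linear forms. We then extract kinks at these levels from the block and cut their corners.

(i) *Expansion.* Let $\tau$ be the largest power of two with $n\tau\le\ell/8$, so that $\ell<16n\tau$. Call a vertex heavy if its weight is at least $\tau$, and light otherwise. Number the light vertices first, in non-increasing order of weight. For light $j,k$, put

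$$A=\sum_{i\text{ heavy}}\gamma_ix_i,\qquad X_j=A+\sum_{i\le j}\gamma_ix_i,\qquad \nabla_k\psi(z)=\psi(z+\gamma_k)-\psi(z),$$

with $X_0=A$. Telescoping twice over the light vertices gives

$$\psi(X)=\psi(A)+\sum_kx_k\nabla_k\psi(A)+\sum_{j<k}x_jx_k\nabla_j\nabla_k\psi(X_{j-1}). \tag{4}$$

To each of the $O(n^2)$ terms $\phi$ in (4) we attach a set $U$ of light vertices and integers $\theta\le\delta$, as in Table 1.

**Table 1.** Parameters of the terms in (4).

| Term $\phi$ | $U$ | $\delta$ | $\theta$ | Bound on $\lvert\phi\rvert$ |
|---|---|---|---|---|
| $\psi(A)$ | $\emptyset$ | $\tau$ | $\tau$ | $9\ell^2\mu$ |
| $x_k\nabla_k\psi(A)$ | $\{k\}$ | $\tau$ | $\gamma_k$ | $3\ell\gamma_k\mu$ |
| $x_jx_k\nabla_j\nabla_k\psi(X_{j-1})$ | $\{1,\dots,j\}\cup\{k\}$ | $2^{\lfloor\log_2\gamma_j\rfloor}$ | $\min\{\gamma_k,\delta\}$ | $\gamma_j\gamma_k\mu$ |

The bounds in the last column follow by summing second differences, which are supported on $3J$. In every case, $\delta$ divides $\tau$ and

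$$\lambda:=\max|\phi|=O(n^2\mu\theta\delta). \tag{5}$$

Fix a non-constant term $\phi$ and define

$$N=\frac1\delta\sum_{i\text{ heavy}}\tau\lfloor\gamma_i/\tau\rfloor x_i+\sum_{i\in U}x_i.$$

The form $N$ has positive integer coefficients on the heavy vertices and on $U$, and $\phi$ depends only on these variables. Also, $|\delta N-A|\le n\tau\le\ell/8$.

All arguments of $\psi$ in (4) lie between $A$ and $A+\ell/8$. Thus, wherever $\phi\ne0$, the number $A$ is within $\ell/8$ of $3J$ and $\delta N$ is within $\ell/4$ of $3J$. The heavy part of $\delta N$ is then a multiple of $\tau$ in a range of length less than $4\ell<64n\tau$. The light part takes at most $n+1$ values. Hence the set $T$ of values of $N$ on the support of $\phi$ has $O(n^2)$ elements.

(ii) *Extracting kinks.* Let $t\in T$ and $r\in\{t-1,t,t+1\}$. We claim that

$$\beta_{5J}(X)+\tfrac12\theta\delta\,(N-r)^+\quad\text{is cheap}. \tag{6}$$

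Define $a'$ by $a'\cdot x=\delta N-(\delta-\theta)x_k$, where the last term is absent for $\phi=\psi(A)$. Then $0\le a'\le\gamma$ and $\sum_i(\gamma_i-a_i')\le n\tau\le\ell/8$. Every point of $I'=(r\delta-\delta,r\delta]$ is within $\ell/2$ of $3J$. By Lemma 3.4, $\beta_{5J}(X)-\beta_{I'}(a'\cdot x)$ is cheap.

Let $I''=(r\delta-\theta,r\delta]$. The difference $\beta_{I'}(a'\cdot x)-\beta_{I''}(\delta N)$ is zero if $\theta=\delta$. Otherwise it is a block, by (3) applied to $x_k$. Since $N$ is an integer,

$$\beta_{I''}(\delta N)=-\sum_{i=0}^{\theta-1}\bigl((\delta-i)(N-r)^++i(N-r+1)^+\bigr).$$

As $\sum_{i<\theta}(\delta-i)\ge\theta\delta/2$, adding $\frac12\theta\delta(N-r)^+$ leaves two kinks. This proves (6).

(iii) *Cutting corners.* For $t\in T$, let

$$F=-|N-t|+\frac{\eta}{2\lambda}(\phi-\lambda)[N=t].$$

The second term takes values in $[-\eta,0]$. It is a positive multiple of the integer-valued function $4\ell^2(\phi-\lambda)[N=t]$, which has the form described in Section 3.1. Hence $F$ is cheap, by Lemma 3.2 with $D=N-t$. We have

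$$\phi\cdot[N=t]=\frac{2\lambda}{\eta}\bigl(F+2(N-t)^+-(N-t)\bigr)+\lambda[N=t]$$

and $[N=t]=(N-t+1)^+-2(N-t)^++(N-t-1)^+$. Therefore

$$\phi\cdot[N=t]-\frac{4\lambda}{\eta}\sum_{r=t-1}^{t+1}(N-r)^+$$

is the sum of a positive multiple of $F$, an affine function and three kinks. Adding $8\lambda/(\eta\theta\delta)$ times each of the three functions (6), we find that

$$\phi\cdot[N=t]+\frac{24\lambda}{\eta\theta\delta}\,\beta_{5J}(X)$$

is cheap. By (5), the last coefficient is $O(n^2\mu/\eta)$. Summing over $t\in T$ and over the terms of (4) gives a total coefficient of $O(n^6\mu/\eta)$. It can be raised to $P\mu$ because $\beta_{5J}(X)$ is itself cheap. ∎

We can now prove the second half of (1).

**Theorem 3.6.** *The splitting function $g(X)$ has an exact gadget with $(1+V)\cdot(nLB)^{O(1)}$ auxiliary vertices. In particular, if $[1,\Gamma-1]$ is a union of $r$ intervals on each of which $\rho$ is monotone, then $r\cdot(nLB)^{O(1)}$ auxiliary vertices suffice.*

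*Proof.* We first describe a subdivision of an arbitrary interval $I\subseteq[1,\Gamma-1]$. Bisect $I$ recursively, and stop at a piece $J$ once $|J|<8n$ or $5J\subseteq I$. A piece that is bisected lies within distance $2|J|$ of an end of $I$, so $O(1)$ pieces are bisected at each depth. Hence there are at most $C_0L$ final pieces, for an absolute constant $C_0\ge1$. We call a final piece long if it has at least $8n$ points.

Set $\zeta=1/(C_0LP)$. Greedily partition $[1,\Gamma-1]$ into at most $1+4V/\zeta$ intervals, on each of which $\ln(1+\rho)$ varies by at most $\zeta/4$. It suffices to show that $g_I(X)$ is cheap for each such interval $I$.

Let $\rho_0=\min_I\rho$. On $I$ we have $\rho-\rho_0\le\frac\zeta2(1+\rho_0)$. If $\rho_0=0$, integrality gives $g_I=0$. Otherwise, $0\le\rho-\rho_0\le\zeta\rho_0$ on $I$. Subdivide $I$ as above and write

$$g_I=\rho_0\beta_I+\textstyle\sum_J(g_J-\rho_0\beta_J).$$

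A piece that is not long contributes fewer than $8n$ kinks. For a long piece $J$ with $\ell$ points and center $t_0$, put

$$\omega_0=\sum_{t\in J}(\rho(t)-\rho_0),\qquad \omega_1=\sum_{t\in J}(\rho(t)-\rho_0)(t-t_0),\qquad \alpha_\pm=\frac{\omega_0}{2\ell}\pm\frac{\omega_1}{2\ell^2}.$$

The numbers $4\ell^2\alpha_\pm$ are integers. Since $|\omega_1|\le\ell\omega_0/2$, we have $0\le\alpha_\pm\le\zeta\rho_0$. Define

$$\psi_J=g_J-\rho_0\beta_J-\alpha_-\beta_{J^-}-\alpha_+\beta_{J^+}.$$

The second differences of $\psi_J$ are supported on $3J$ and bounded by $\zeta\rho_0$ in absolute value. By the choice of $\alpha_\pm$, their sum and their first moment are zero, so $\psi_J$ vanishes outside $3J$. By Lemma 3.5, $\psi_J(X)+P\zeta\rho_0\beta_{5J}(X)$ is cheap. The terms $\alpha_\pm\beta_{J^\pm}(X)$ are cheap by Lemma 3.4.

What is left of $g_I$ is

$$\rho_0\Bigl(\beta_I-P\zeta\sum_{J\text{ long}}\beta_{5J}\Bigr).$$

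There are at most $1/(P\zeta)$ long pieces, so this is a non-negative combination of $\beta_I$ and the differences $\beta_I-\beta_{5J}$. Each difference gives two blocks, because $5J\subseteq I$. Hence $g_I(X)$ is cheap, and Lemma 2.1 gives the first statement. The second follows because $\ln(1+\rho)=O(L)$, so that $V=O(rL)$. ∎

### 3.6 A lower bound

We next show that an easily evaluated $g$ can require a large gadget. We place its curvature on a Cantor-like set.

Let $k\ge4$ be a power of two, let $d\ge1$, and put $b=4k$. The hyperedge has three vertices of weight $1$, which form level $0$. For $j=1,\dots,d$, level $j$ consists of $2k$ vertices of weight $b^j$. Thus $n=2kd+3$. Levels $0,\dots,j$ have total weight less than $b^{j+1}$, and $R=\Gamma<b^{d+1}$. Define

$$\mathcal C_j=\Bigl\{2+\sum_{i=1}^jc_ib^i:\ c_i\in\{1,3,\dots,2k-1\}\Bigr\},\qquad g(z)=\sum_{t\in\mathcal C_d}\min\{(\Gamma-t)z,\ t(\Gamma-z)\}.$$

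Up to a linear term, $g(z)$ equals $-\Gamma\sum_{t\in\mathcal C_d}(z-t)^+$. To evaluate this sum, group the elements $t<z$ by the position and value of the most significant base-$b$ digit in which they differ from $z$. There are $O(kd)$ groups, each a translate of a fixed set by a number read off from the digits of $z$. The sum therefore consists of $O(kd)$ explicit arithmetic terms, and $L,B=n^{O(1)}$.

**Theorem 3.7.** *Let $0\le\epsilon\le\epsilon_0:=\bigl(9\Gamma^2(5n^2)^d\bigr)^{-1}$. Every $(1+\epsilon)$-approximate gadget for this splitting function has at least $(k/2)^d$ auxiliary vertices.*

*Proof.* Let $f_j=-\sum_{t\in\mathcal C_j}(X-t)^+$, viewed as a function of levels $0,\dots,j$ only. We measure distances in the maximum norm and prove the following claim for $j\ge1$:

> If a function of cost $m$ is within $\xi$ of $f_j$, then a function of cost at most $2m/k$ is within $5n^2\xi$ of $f_{j-1}$.

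Let $\hat f=\min_yQ(\cdot,y)$ be the given function. Define the *excess* of $(x,y)$ as $Q(x,y)-\hat f(x)\ge0$. If $x\le x'$, submodularity shows that the excesses of $(x,y\wedge y')$ and $(x',y\vee y')$ are each at most the sum of the excesses of $(x,y)$ and $(x',y')$. In particular, every $x$ has a least minimizer $y$, and this minimizer is non-decreasing in $x$.

Let $z$ denote the $n'$ variables below level $j$, so that $3\le n'<n$. For $0\le i\le2k$, let *layer $i$* consist of the inputs in which exactly the first $i$ variables of level $j$ equal $1$. On this layer, $ib^j\le X<(i+1)b^j$. Hence $f_j$ is affine in $z$ on even layers, and it equals $f_{j-1}(z)$ plus an affine function on odd layers.

(i) *Even layers.* Let $y_i^u$ be the least minimizer in layer $i$ when $z$ is the $u$th unit vector $\mathbf e_u$. Put

$$\pi_i(z)=\bigvee_{u<v}(y_i^u\wedge y_i^v)\ \vee\bigvee_{u:\,z_u=1}y_i^u.$$

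Each coordinate of $\pi_i$ is one of the functions $0$, $1$ or $z_u$. On this layer, $E=Q-f_j+\xi$ is non-negative and submodular. Hence its value at a meet or join is at most the sum of its values at the two points.

The point $(z,\pi_i(z))$ is built by meets and joins from at most $n'^2$ copies of the points $(\mathbf e_u,y_i^u)$, at each of which $E\le2\xi$. The excess is at most $E$, so the excess of $\pi_i(z)$ is at most $2n'^2\xi$.

(ii) *Odd layers.* By monotonicity of the least minimizers, $\pi_0\le\pi_2\le\dots\le\pi_{2k}$. A coordinate can change at most twice along this chain, from $0$ to some $z_u$ and then to $1$. Thus there is an odd $i$ for which $\pi_{i-1}$ and $\pi_{i+1}$ differ in at most $2m/k$ coordinates.

If $y$ is a minimizer for $z$ in layer $i$, then $(y\vee\pi_{i-1}(z))\wedge\pi_{i+1}(z)$ has excess at most $4n'^2\xi$ and lies between $\pi_{i-1}(z)$ and $\pi_{i+1}(z)$. Restrict $Q$ to layer $i$. Replace each auxiliary variable on which $\pi_{i-1}$ and $\pi_{i+1}$ agree by their common function $0$, $1$ or $z_u$. The result is a submodular quadratic with at most $2m/k$ auxiliary variables. After subtracting an affine function, its minimum is within $(4n'^2+1)\xi\le5n^2\xi$ of $f_{j-1}$. This proves the claim.

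Now consider a $(1+\epsilon)$-approximate gadget with $m$ auxiliary vertices. Since $g\le\Gamma^3$, it gives a function of cost at most $m$ within $\epsilon\Gamma^2$ of $f_d$. Applying the claim $d$ times gives a function of cost at most $(2/k)^dm$ within $1/9$ of $f_0=-x_1x_2x_3$. The alternating sum over $\{0,1\}^3$ is zero for a quadratic and $\pm1$ for $f_0$, so every quadratic is at distance at least $1/8$ from $f_0$. Hence $(2/k)^dm\ge1$. ∎

For $k=4$, exact gadgets need $2^{(n-3)/8}$ auxiliary vertices. For $k=d$, we have $R=d^{(1+o(1))d}$, $V=d^{(1+o(1))d}$, $nLB=d^{O(1)}$ and $1/\epsilon_0=d^{O(d)}$. The lower bound is then $R^{1-o(1)}$, $V^{1-o(1)}$ and $\epsilon_0^{-\Omega(1)}$. Thus the exponent of the first factor in (1) cannot be lowered. For general concave functions, a polynomial dependence on $1/\epsilon$ is also unavoidable.

Some assumption on the evaluation of $g$ is needed as well. Take the weights $2^n+2^i$ for $0\le i<n$, and add an arbitrary bit to $4\Gamma t(\Gamma-t)$ at each $0<t<\Gamma$. This gives $2^{2^n-2}$ different splitting functions with concave $g$, $R\le2n$, $V\le1$ and $L=O(n)$. An exact gadget with $m$ auxiliary vertices still determines its function after its weights are capped at $2^L$ and rounded to multiples of $1/(4(n+m)^2)$. Counting the rounded gadgets shows that most of these functions need $m=2^{\Omega(n)}$.

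## 4 Applications

We first consider real-valued penalties of the form $w_e(x)=G(X/\Gamma)$, where $G$ is continuous and concave on $[0,1]$ with $G(0)=G(1)=0$. We call $G$ *regular* if finitely many points divide $[0,1]$ into open intervals on each of which two conditions hold: $G''$ is monotone, and $G$ extends to a bounded analytic function on the open disc having that interval as a diameter. Examples are

$$\min\{p,1-p\}^\alpha\ \ (0<\alpha<1),\qquad \sqrt{p(1-p)},\qquad -p\ln p-(1-p)\ln(1-p),$$

as well as their minima with a positive constant.

**Corollary 4.1.** *Let $G$ be regular. For arbitrary positive real EDVWs and $0<\epsilon<1/2$, the splitting function $G(X/\Gamma)$ has a $(1+\epsilon)$-approximate gadget with at most $C_G\,(n\log(R/\epsilon))^{C}$ vertices and edges. Here $C$ is an absolute constant and $C_G$ depends only on $G$.*

*Proof.* Constants in this proof may depend on $G$. Assume that $G\not\equiv0$ and normalize $G(1/2)=1$. We lose a factor $1+\epsilon$ twice, which is compensated by starting from $\epsilon/3$.

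(i) *Rounding the weights.* The function $\Phi(u,v)=(u+v)G(u/(u+v))$ is concave, homogeneous and non-negative, hence non-decreasing in each argument. The splitting function is a multiple of $\Phi(X,\Gamma-X)$. Scale the weights so that the smallest is $1/\epsilon$, and round them up. This multiplies every value of $\Phi(X,\Gamma-X)$ by a factor in $[1,1+\epsilon]$. We may thus assume integer weights with $\Gamma=O(R/\epsilon)$.

(ii) *Evaluating $G$.* Let $\nu=\lceil\log_2(\Gamma^4/\epsilon)\rceil$. All but $O(1)$ points $t/\Gamma$ are covered by $O(\log\Gamma)$ real intervals $[p_0-r,p_0+r]$ such that $[p_0-2r,p_0+2r]$ lies inside one piece of $G$. We can choose $p_0$ and $r$ to be dyadic rationals of $O(\log\Gamma)$ bits.

By Cauchy's estimate, the $j$th Taylor coefficient of $G$ in the variable $(p-p_0)/r$ is $O(2^{-j})$. Truncate each series at degree $\nu+O(1)$, round its coefficients to $O(\nu)$ bits, and tabulate the uncovered points. This gives integers $\tilde G(t)$ with $\tilde G(0)=\tilde G(\Gamma)=0$ and $|\tilde G(t)-2^\nu G(t/\Gamma)|\le1$. By Section 2.3, their digits have branching programs of size $\nu^{O(1)}$.

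(iii) *Restoring concavity.* Put $g(t)=\tilde G(t)+4\Gamma t(\Gamma-t)$. For $0<t<\Gamma$, concavity gives $G(t/\Gamma)\ge2/\Gamma$, so

$$0\le g(t)-2^\nu G(t/\Gamma)\le2\Gamma^3\le\epsilon\,2^\nu G(t/\Gamma).$$

Let $\rho^*\ge0$ be the curvature of $2^\nu G(t/\Gamma)$. It has $O(1)$ monotone pieces, because away from the dividing points it is a multiple of a moving average of $-G''$. The curvature of $g$ satisfies $|\rho-\rho^*-8\Gamma|\le4$. Hence $g$ is concave, and $\ln(1+\rho)$ is within $1/\Gamma$ of $\ln(1+\rho^*+8\Gamma)$. It follows that $L$ and $V$ are $O(\nu)$, and Theorem 3.6 applies. ∎

Corollary 4.1 is a counterpart for graph cuts of the logarithmic-size polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski (2001). Their construction relies on reflections, which are not monotone operations.

If the penalty is piecewise polynomial, no rounding is needed, and the degree may be part of the input.

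**Corollary 4.2.** *Let the EDVWs be rational. Let $g$ be concave and piecewise polynomial, given by its rational breakpoints and full lists of rational coefficients. Then the splitting function $g(X)$ has an exact gadget of size polynomial in the binary input length.*

*Proof.* Scale the weights and then $g$ so that all weights and coefficients are integers. Both $L$ and $B$ are polynomial in the input length, the latter by Section 2.3. Apart from at most two integers per breakpoint, $\rho$ agrees on each piece with a polynomial of degree at most that of $g$. It therefore has polynomially many monotone pieces, and Theorem 3.6 applies. ∎

For piecewise quadratic penalties, including Huber-type ones, the curvature is piecewise constant and Lemma 3.4 alone suffices. The gadget then consists of $O(n\log\Gamma)$ kinks per piece and contains no program. In all cases, the union of the gadgets of the hyperedges is a graph that preserves every hypergraph cut, exactly or within a factor $1+\epsilon$.

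## 5 Conclusion

We bounded the size of an exact reduction by the complexity of evaluating $g$ together with either the spread of the EDVWs or the variation of the curvature. We also showed that neither factor of this bound can be dropped. The exponents in our general bounds are large. The results describe what small graphs can represent, and we do not claim an improvement over algorithms designed directly for decomposable submodular minimization (Axiotis et al. 2021).

Three questions remain open. (i) Do the square root and the entropy have high-accuracy gadgets as simple as those of Lemma 3.4? (ii) Can branching programs be replaced by general Boolean circuits in (1)? (iii) Is there a parameter of the pair $(g,\gamma)$ that determines the optimal gadget size up to a polynomial for every easily evaluated $g$?
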